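# Exact and Near-Exact Worst Delivery Rates for Sparse Prefetching in Small Shared Caches with Overlapping Requests

Claude

*Autonomous unpublished manuscript*

**Abstract.** A server with $N$ files serves $M\ge N$ shared caches, each of which requests any $L$ files. Every cached packet depends on at most $\alpha$ files, and the cache size is $C\le N/(M\alpha)$. This covers the uniform-request model of Xu, Gong and Wang. For $\alpha=1$, which includes all uncoded prefetching, we prove that the optimal worst rate is $N-(N+L)C/(2L)$ whenever $N\ge 3L-1$ and $M\ge N/L+\binom{4L}{L}$. If $L$ does not divide $N$, the usual chain-rule converse is loose, and a new entropy inequality is required. For every $\alpha$, we determine the optimal saving over broadcasting the library within a factor $1+L/(\alpha N)$, and exactly if $\alpha>N-2L$. Finally, under the prefetching of Gómez-Vilardebó, overlapping requests are strictly harder than equal or disjoint ones when $L\ge2$ divides $N$, $2\le\alpha\le N-3L+1$ and $M\ge\binom NL$.

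## I. Introduction

Coded caching [1] fills caches before the requests are known, so that one transmission can later serve several users. With one request per cache, the optimal rate under uncoded prefetching is known [2], [3], and coded prefetching does better for small caches [4]–[6]. In particular, the caches in [5] store XORs of fragments from $\alpha$ different files. A converse for a class of prefetchings containing this one was recently given in [7].

Less is known when a cache makes several requests. The rate is characterized within constant factors in [8], [9]. It is found exactly in [10] for uncoded prefetching and a library large enough for all requests to be distinct. For uncoded prefetching with repeated requests, [11] and [12] give delivery schemes that are optimal in certain cases. Xu, Gong and Wang [13] designed a multi-request delivery scheme for the prefetching of [5]. With $L\ge2$ requests per cache and $C=N/(M\alpha)$, they obtain the worst rate

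$$
N-\frac{(N-L)\binom{N-L}{\alpha-1}}{M\binom{N-1}{\alpha-1}}-\frac{N}{M\alpha}. \tag{1}
$$

Their benchmark is the cut-set bound, which leaves open how far (1) can be lowered.

In this paper, we study that question for $M\ge N$ and $C\le N/(M\alpha)$. We allow any delivery code, and any prefetching whose packets each depend on at most $\alpha$ files. There are three results.

1. For $\alpha=1$, the optimal worst rate is $N-(N+L)C/(2L)$ if $N\ge3L-1$ and $M\ge N/L+\binom{4L}{L}$. At $C=N/M$, the saving over broadcasting the library is more than $N/(4L)$ times the saving in (1). The new content is the case $L\nmid N$, where the chain-rule bound underlying [2], [3], [7] is not tight. We claim no novelty for the uncoded cases $L\mid N$ and $N\le2L$, where it is tight.
2. For every $\alpha$, an explicit delivery scheme for the prefetching of [5] attains the optimal saving within a factor $1+L/(\alpha N)$. It is exactly optimal if $\alpha>N-2L$.
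3. Let $L\ge2$ divide $N$, and let $2\le\alpha\le N-3L+1$ and $M\ge\binom NL$. Under the prefetching of [5], no demand made of equal or disjoint request sets is a worst demand.

Several ideas come from earlier work. Our parity block adapts the $(\alpha+1)$-file construction of [5], [13]. Once we condition on the broadcast, the problem resembles the exact repair of several storage nodes at once [14]. The argument that a tight chain bound forces a contradictory structure follows [14], [15], and exterior powers were used for storage codes in [16].

Section II gives the model and Section III the delivery scheme. Section IV derives the rates and the converse bounds. Section V tabulates an example, and Section VI concludes.

## II. Background

### A. System Description

The server holds independent, uniformly distributed unit-size files $W_n$, $n\in\mathcal N=\{1,\dots,N\}$. We write $W_S=(W_n)_{n\in S}$. Each of $M\ge N$ user-groups has a cache of size $C$ and requests a set $D_m$ of $L$ distinct files. The demand $(D_1,\dots,D_M)$ is known to everyone during delivery.

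Let $\mathcal A$ be the family of $\alpha$-subsets of $\mathcal N$. A prefetching is *$\alpha$-sparse* if cache $m$ consists of packets $P_A^{(m)}$, $A\in\mathcal A$, where $P_A^{(m)}$ is any function of $W_A$ and the packet entropies sum to at most $C$. Every uncoded prefetching is $1$-sparse.

Let $R_\alpha^*(C)$ be the infimum of the worst rate over all $\alpha$-sparse prefetchings and all delivery codes, linear or not, whose error probability vanishes as the file size grows. We assume $0<C\le N/(M\alpha)$ and write

$$
N=qL+r\ \ (0\le r<L),\quad \lambda=\frac NL,\quad \rho=\frac rL,\quad c_i=\binom{N-iL}{\alpha},\quad b_i=\binom{N-iL}{\alpha+1}.
$$

A binomial coefficient is zero when its upper entry is smaller than its lower entry.

Put $p=C/c_0$. The *gain* of a rate $R$ is $(N-R)/p$, the number of transmissions of size $p$ saved over broadcasting the library. We denote the gain of $R^*_\alpha(C)$ by $G^*$.

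### B. Coded Prefetching Scheme

Our constructions use the prefetching of [5]. At $C=N/(M\alpha)$, file $W_n$ is cut into fragments $W_{n,A}^{(m)}$ of size $p$, one for each cache $m$ and each $A\in\mathcal A$ containing $n$. Cache $m$ stores

$$
P_A^{(m)}=\bigoplus_{n\in A}W_{n,A}^{(m)},\qquad A\in\mathcal A. \tag{2}
$$

For smaller $C$, we apply (2) to a fraction of each file and broadcast the rest. The gain is unchanged, so it suffices to construct schemes at $C=N/(M\alpha)$.

A simple baseline splits each cache into $L$ single-request caches and runs the delivery of [5]. Its gain is

$$
G_{\rm V}(N)=\frac{\alpha}{L}\binom{N+1}{\alpha+1}=\lambda c_0-\frac{b_0}{L}. \tag{3}
$$

This baseline already has the right order of magnitude. Our concern is the exact gain.

## III. Proposed Delivery Scheme

In this section every file is requested. The other demands are treated in Section IV-B. Each fragment is viewed as $f$ symbols of a field $\mathbb F$ of characteristic two with at least $N$ elements, so XOR is addition in $\mathbb F$.

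### A. Delivery from Subspaces

We describe the information that the server does *not* transmit by a vector space $U=U_1+\dots+U_N$, where $U_n$ belongs to file $n$. Write $U_S=\sum_{n\in S}U_n$. Each packet carries $f$ vectors of $U$, as the following example shows.

**Example 1.** Let $(N,L,\alpha)=(5,2,1)$ and $f=4$. Give every pair of files two shared basis vectors and every file three private ones, so that $\dim U=35$. Consider $D=\{1,2\}$. Packet $n\in\{3,4,5\}$ carries the four vectors that file $n$ shares with files 1 and 2. Packets 1 and 2 each carry three private vectors and one vector of the pair $\{1,2\}$. These 20 vectors span $U_D$. The resulting gain is $35/4$, whereas (1) has gain $8$.

In general, for each requested set $D$ we need vectors

$$
z^D_{A,j}\in U_A\quad(A\in\mathcal A,\ 1\le j\le f)\qquad\text{with}\qquad U_D\subseteq\operatorname{span}\{z^D_{A,j}\}. \tag{4}
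$$

Delivery then has two steps.

*Step 1.* For each $m,A,j$, write $z^{D_m}_{A,j}=\sum_{n\in A}u_n$ with $u_n\in U_n$, and map the $j$th symbol of $W^{(m)}_{n,A}$ to $u_n$. Each symbol occurs in exactly one packet. This therefore defines a linear map $\varphi$ from linear forms in the library symbols to $U$.

*Step 2.* Broadcast the values of the forms in a basis of $\ker\varphi$.

### B. Balancing a Block

A *block* is a space $U=U_1+\dots+U_N$ together with, for every $L$-set $D$, a list of vectors whose span contains $U_D$. Each listed vector is of one of two kinds:

- A *local* vector is assigned to some $n\in D$ and lies in $U_n$.
- A *remote* vector is assigned to some $A\in\mathcal A$ disjoint from $D$ and lies in $U_A$.

Let $\gamma=\dim U$. Let $\mu>0$ and $\nu$ be the mean numbers of remote and local vectors for a uniformly random $D$. Suppose that

$$
c_1\nu/\mu\le c_0-c_1. \tag{5}
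$$

Take the direct sum of $J$ copies of each of the $N!$ relabelings of the block, and put $f=JN!\,\mu/c_1$. We choose $J$ so that all counts below are integers. By symmetry, for any $D$, each of the $c_1$ sets $A$ disjoint from $D$ is assigned exactly $f$ vectors. Each $n\in D$ is assigned $fc_1\nu/(\mu L)$ vectors.

Next add $f(c_0-c_1-c_1\nu/\mu)/L$ new private basis vectors to each $U_n$, and list them as local vectors. Each $n\in D$ now has $f(c_0-c_1)/L$ local vectors. Let every set $A$ that meets $D$ take $f/|A\cap D|$ of them from each $n\in A\cap D$. This places all of them, since by symmetry $\sum_{A\ni n}1/|A\cap D|=(c_0-c_1)/L$.

The enlarged space therefore satisfies (4) for every $D$. Its dimension divided by $f$ is

$$
\lambda(c_0-c_1)+\frac{c_1}{\mu}(\gamma-\lambda\nu). \tag{6}
$$

If $c_1=0$, we use private vectors only and obtain $\lambda c_0$.

### C. Three Blocks

Assume $c_1>0$.

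*1) Common block.* Let $U=U_1=\dots=U_N$ be a line, and list one remote vector. Then $(\gamma,\mu,\nu)=(1,1,0)$, and (5) holds.

*2) Parity block.* Fix an $(\alpha+1)$-set $B$. Let $U$ be generated by vectors $u_n$, $n\in B$, with the single relation $\sum_{n\in B}u_n=0$. Put $U_n=\langle u_n\rangle$ for $n\in B$ and $U_n=0$ otherwise.

If $D$ meets $B$, list all but one of the vectors $u_n$, $n\in B\cap D$. If also $B\not\subseteq D$, list $\sum_{n\in B\setminus D}u_n$ and assign it to any $A\in\mathcal A$ with $B\setminus D\subseteq A\subseteq\mathcal N\setminus D$. With $\beta=\binom L{\alpha+1}$, we get

$$
\gamma=\alpha,\qquad \mu=\frac{b_0-b_1-\beta}{b_0},\qquad \nu=\frac{\alpha+1}{\lambda}-\frac{b_0-b_1}{b_0}.
$$

To check (5), fix $D$ and let $B$ vary. The sets with $|B\cap D|=1$ show that $b_0\mu\ge Lc_1$. Moreover, $b_0\nu=\sum_B(|B\cap D|-1)^+$ is at most the number of pairs $(n,A)$ with $n\in D$ and $A\cap D\neq\emptyset$, as we see by taking $A=B\setminus\{n\}$. Hence $b_0\nu\le L(c_0-c_1)$, and (5) follows.

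*3) Exterior block.* Assume $\alpha>N-2L$. Let $E\subseteq\mathbb F^N$ be an $[N,N-L]$ Reed–Solomon code, and let $K=\Lambda^\alpha E$, which has dimension $c_1$. Let $\iota_n:K\to\Lambda^{\alpha-1}E$ be contraction with the $n$th coordinate functional.

For any $S$, the common kernel of the maps $\iota_n$, $n\in S$, is the $\alpha$th exterior power of the subcode vanishing on $S$. This is seen by extending a basis of that subcode to a basis of $E$. In particular, $T_n=\iota_nK$ has dimension $u=\binom{N-L-1}{\alpha-1}$, and $\iota=(\iota_1,\dots,\iota_N)$ is injective. Define

$$
U=\Big(\bigoplus_n T_n\Big)\Big/\iota K,
$$

and let $U_n$ be the image of $T_n$.

Given $D$, the code has a basis $x_a$, $a\notin D$, with $x_a$ supported on $D\cup\{a\}$. The products $x_A=\bigwedge_{a\in A}x_a$, $A\cap D=\emptyset$, form a basis of $K$. Since $\iota_nx_A=0$ for $n\notin D\cup A$, in $U$ we have

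$$
\sum_{n\in D}\iota_nx_A=\sum_{n\in A}\iota_nx_A\in U_A .
$$

List these $c_1$ vectors as remote. The subcode vanishing on $D$ has dimension $(N-2L)^+<\alpha$, so the left-hand sides are independent in $\bigoplus_{n\in D}T_n$. Complete them to a basis by vectors that each lie in one $T_n$, and list those as local. Then

$$
(\gamma,\mu,\nu)=(Nu-c_1,\ c_1,\ Lu-c_1).
$$

Condition (5) holds because $Lu\le L\binom{N-L}{\alpha-1}\le c_0$.

## IV. Analyses

### A. Correctness and Delivery Rate

Let $s$ be a symbol of a file $n\in D_m$, so that $\varphi(s)\in U_{D_m}$. By (4), some linear combination $s'$ of the symbols in cache $m$ has $\varphi(s')=\varphi(s)$. The broadcast reveals $s-s'$, and so the user-group recovers $s$.

The image of $\varphi$ contains every $U_{D_m}$ and therefore equals $U$. Thus the gain is $\dim U/f$, which is (6).

For the parity block, (6) becomes

$$
G_{\rm P}=\lambda c_0-\frac{c_1(b_0-\lambda\beta)}{b_0-b_1-\beta}\ \ge\ \lambda c_0-\frac{c_1b_0}{b_0-b_1}\ \ge\ G_{\rm V}(N). \tag{7}
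$$

The two inequalities use $\lambda(b_0-b_1)\ge b_0$ and $b_0-b_1\ge Lc_1$. The fractions are read as zero if $c_1=0$. Using the common, exterior and parity blocks respectively, every demand that covers all files is served with gain

$$
G_{\rm A}=\begin{cases}
\lambda c_0-(\lambda-1)c_1, & N\le 2L,\\
\lambda c_0-c_1, & 0<N-2L<\alpha,\\
G_{\rm P}, & \alpha\le N-2L.
\end{cases} \tag{8}
$$

### B. Worst Delivery Rate for General $\alpha$

*1) Entropies given the broadcast.* Fix a family of at most $M$ request sets covering $\mathcal N$. Assign each set $D$ to a cache, whose packets we denote by $P^D=(P_A^D)_{A\in\mathcal A}$. The other caches repeat requests.

Consider any $\alpha$-sparse scheme with worst rate $R$. For a permutation $\pi$ of $\mathcal N$, let $X_\pi$ be the broadcast when each request $D$ is replaced by $\pi(D)$. Given a collection of files and packets, replace $n$ by $\pi(n)$ and $A$ by $\pi(A)$, keeping the caches fixed, and take its entropy given $X_\pi$. Average over $\pi$ and divide by $p$. From now on, $H$ denotes this function and $I$ the associated mutual information.

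The function $H$ obeys all Shannon inequalities, and

$$
H(P_A^D)\le1,\quad H(P_A^D\mid W_A)=0,\quad H(W_D\mid P^D)=0,\quad \frac{N-R}{p}\le H(W_{\mathcal N}). \tag{9}
$$

The Fano terms have been removed by passing to a subsequential limit, which exists because $H$ is bounded and has finitely many arguments. The same limit lets us take $R$ to be the infimum rate. Below, "determines" means that the conditional value of $H$ is zero.

By (9), for every $S\subseteq\mathcal N$,

$$
H(W_D\mid W_S)\le H(P^D\mid W_S)\le c_0-\binom{|S|}{\alpha}. \tag{10}
$$

*2) The chain bound.* Request all cyclic intervals of length $L$ in $\{1,\dots,L+r\}$, together with $q-1$ disjoint $L$-sets covering the other files. This needs at most $L+r+q-1\le N$ caches.

Let $\delta_j$ be the mean of $H(W_j\mid W_1,\dots,W_{j-1})$ over the cyclic shifts of $\{1,\dots,L+r\}$. The sequence $\delta_j$ is nonincreasing. By (10), its first $L$ terms sum to at most $c_0$, and its last $L$ terms sum to at most $c_0-c_q$. Its last $r$ terms therefore sum to at most $\rho(c_0-c_q)$. Applying (10) to the remaining sets one at a time gives

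$$
G^*\le H(W_{\mathcal N})\le G_{\rm U}:=\lambda c_0-\sum_{i=1}^{q-1}c_i-\rho c_q. \tag{11}
$$

Only demands covering all files were used, so also $G_{\rm A}\le G_{\rm U}$.

*3) Unrequested files.* Suppose that $k\ge1$ files are unrequested. The packets involving only requested files form an instance of (2) on $N-k$ files. Apply (7) to them, and send the other requested fragments directly. The gain is at least

$$
kM\binom{N-1}{\alpha-1}+G_{\rm V}(N-k). \tag{12}
$$

This also holds if $N-k<\alpha$, since then $G_{\rm V}(N-k)=0$.

Grouping the terms of $b_0=\sum_{j<N}\binom j\alpha$ gives $b_0\le rc_q+L\sum_{i=1}^{q-1}c_i+(L-1)c_0$. Hence

$$
G_{\rm U}-G_{\rm V}(N)\le\Big(1-\frac1L\Big)c_0\le(N-\lambda)\binom{N-1}{\alpha-1}.
$$

By (3), we also have $G_{\rm V}(N)-G_{\rm V}(N-k)\le k\lambda\binom{N-1}{\alpha-1}$. Since $M\ge N$, the gain (12) is at least $G_{\rm U}$. Thus $G_{\rm A}$ is achievable for every demand.

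*4) The gap.* If $\alpha>N-2L$, then $c_i=0$ for $i\ge2$, and (8) equals (11). Otherwise, the Appendix shows that $G_{\rm U}-G_{\rm P}\le c_0/(\alpha+1)$. By (3) and (7), $G_{\rm P}\ge\alpha Nc_0/(L(\alpha+1))$. We have proved the following result.

**Theorem 1.** *Let $M\ge N$ and $0<C\le N/(M\alpha)$. Then*

$$
N-pG_{\rm U}\le R_\alpha^*(C)\le N-pG_{\rm A},\qquad G_{\rm U}\le\Big(1+\frac{L}{\alpha N}\Big)G_{\rm A}.
$$

*The two rate bounds differ by at most $C/(\alpha+1)$, and they coincide if $\alpha>N-2L$.*

### C. Special Case $\alpha=1$

Here $c_0=N$ and $p=C/N$. Put $g(N)=N(N+L)/(2L)$. For $N\le2L$, Theorem 1 gives $G^*=2N-L$. For $N>2L$, equations (8) and (11) become

$$
G_{\rm A}=g(N),\qquad G_{\rm U}=g(N)+\frac{r(L-r)}{2L}. \tag{13}
$$

It remains to treat $N>2L$ with $r\ge1$. The idea is that near-equality in (10) makes the packets of a cache nearly independent. This limits how much information $r$ files can share with other files, whereas reaching $G_{\rm U}$ would require them to share more.

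*Step 1: reduction to fewer than $4L$ files.* Let $N_0=\min\{N,3L+r\}$. Request all $L$-subsets of $\{1,\dots,N_0\}$, together with disjoint $L$-sets covering the other files. This needs

$$
M_0=\binom{N_0}{L}+\frac{N-N_0}{L}\le\binom{4L}{L}+\frac NL
$$

caches. By (10), the other files have entropy at most

$$
N+(N-L)+\dots+(N_0+L)=g(N)-g(N_0).
$$

Conditioning on them preserves the first three relations in (9) for the remaining files and their packets. To bound $H(W_{\mathcal N})-g(N)$, we may therefore assume that $q\in\{2,3\}$ and that every $L$-set is requested.

*Step 2: slack variables.* Let $h(s)$ be the mean of $H(W_S)$ over all $s$-sets $S$. For $0\le s\le N-L$, choose an $L$-set $D$ and a disjoint $s$-set $S$ uniformly at random. Write $P=P^D$ and $P_S=(P^D_{\{n\}})_{n\in S}$, and define

$$
\varepsilon_s=N-s-\mathbb E\,H(P\mid W_S),\qquad e_s=N-s-\big(h(s+L)-h(s)\big).
$$

By (10), $0\le\varepsilon_s\le e_s$. The difference $e_s-\varepsilon_s=\mathbb E\,H(P\mid W_D,W_S)$ is nonincreasing in $s$. Hence

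$$
h(t)+h(L)-h(t+L)=t+e_t-e_0\le t+\varepsilon_t-\varepsilon_0. \tag{14}
$$

We next show that slack at a small set forces slack at larger sets:

$$
\varepsilon_s\le\frac{N-L-s}{N-L-m}\,\varepsilon_m\qquad(s\le m<N-L). \tag{15}
$$

Choose $S\subseteq S'\subseteq\mathcal N\setminus D$ with $|S'|=m$, and $a\notin D\cup S'$, uniformly at random. Put $\theta=\mathbb E\,H(P_{\{a\}}\mid W_{S'})$. Subadditivity gives $N-m-\varepsilon_m\le L+(N-L-m)\theta$, so

$$
1-\theta\le\frac{\varepsilon_m}{N-L-m}.
$$

On the other hand,

$$
H(P\mid W_S)\ge H(P_{S'\setminus S}\mid W_S)+H(P\mid W_{S'}).
$$

Expand the first term on the right by the chain rule in a random order. Each of its $m-s$ terms is conditioned on functions of fewer than $m$ other files outside $D$, so its mean is at least $\theta$. Thus $\varepsilon_s\le\varepsilon_m+(m-s)(1-\theta)$, which proves (15).

*Step 3: information shared with $r$ files.* Fix $1\le t<L$. Choose $T\subseteq D$ and $S\subseteq S'\subseteq\mathcal N\setminus D$ uniformly at random, with $|T|=t$, $|S|=r$ and $|S'|=L$. Since $W_S$ determines $P_S$ and $P$ determines $W_T$,

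$$
\begin{aligned}
I(W_T;W_S)&\le I(W_T;P_S)+I(P;W_S\mid P_S)\\
&=H(P)-H(P\mid W_S)-H(P_S\mid W_T).
\end{aligned} \tag{16}
$$

The mean of $H(P)-H(P\mid W_S)$ is $r+\varepsilon_r-\varepsilon_0$.

Han's inequality [17], a consequence of submodularity, states that a uniformly random $r$-subset of $L$ variables has on average at least $r/L$ times their joint entropy. Applying it conditionally on $W_T$ gives

$$
\mathbb E\,H(P_S\mid W_T)\ge\rho\,\mathbb E\,H(P_{S'}\mid W_T)\ge\rho\,\mathbb E\big[H(P_{S'})-I(W_T;W_{S'})\big].
$$

Here $\mathbb E\,H(P_{S'})\ge\mathbb E\,H(P)-(N-L)=L-\varepsilon_0$. The mean of $I(W_T;W_{S'})$ is bounded by (14), in which $S'$ acts as the request of another cache. Hence $\mathbb E\,H(P_S\mid W_T)\ge r-\rho t-\rho\varepsilon_t$. Substituting in (16) and dropping $-\varepsilon_0$ gives the key inequality

$$
h(t)+h(r)-h(t+r)\le\rho t+\rho\varepsilon_t+\varepsilon_r. \tag{17}
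$$

*Step 4: summation.* Cancelling common terms shows that

$$
\sum_{t=0}^{L-1}\big(h(t+r)-h(t)\big)=\sum_{j=0}^{r-1}\big(h(j+L)-h(j)\big)\le\sum_{j=0}^{r-1}(N-j-\varepsilon_j).
$$

Sum (17) over $1\le t<L$ and use this bound. The terms $\rho\varepsilon_t$ with $t<r$ are absorbed by the terms $-\varepsilon_j$. We obtain

$$
Lh(r)\le rN+\frac{r(L-r)}2+L\varepsilon_r+\rho\sum_{t=r+1}^{L-1}\varepsilon_t .
$$

Adding the remaining files $L$ at a time gives

$$
h(N)\le h(r)+\frac{Lq(q+1)}2-\varepsilon_r-\varepsilon_{L+r}.
$$

Since $g(N)=rN/L+r(L-r)/(2L)+Lq(q+1)/2$, these two inequalities yield

$$
h(N)\le g(N)+\frac{\rho}{L}\sum_{t=r+1}^{L-1}\varepsilon_t-\varepsilon_{L+r}. \tag{18}
$$

*Step 5: removing the slack.* If $r=L-1$, the sum in (18) is empty, and $h(N)\le g(N)$.

If $q=3$, then (15) with $m=L+r$ gives $\varepsilon_t\le2\varepsilon_{L+r}$ for $r<t<L$. The middle term of (18) is then at most $2\rho(1-\rho)\varepsilon_{L+r}\le\varepsilon_{L+r}$. Again $h(N)\le g(N)$.

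If $q=2$, then (15) with $m=L$ gives $\varepsilon_t\le(L+r-t)\varepsilon_L/r$. Since $\sum_{t=r+1}^{L-1}(L+r-t)\le L^2/2$, we get $h(N)\le g(N)+\varepsilon_L/2$. Also $h(N)-h(2L)\le r$, by (10) applied to a request containing the last $r$ files. Therefore

$$
h(N)\le N+(N-L-\varepsilon_L)+r=g(N)+\frac{r(L-r)}{2L}-\varepsilon_L .
$$

Eliminating $\varepsilon_L$ gives $h(N)\le g(N)+r(L-r)/(6L)$. Relative to $g(N)$, the excess is $\rho(1-\rho)/[3(2+\rho)(3+\rho)]$. This is less than $1/100$, because $103\rho^2-85\rho+18$ has no real root.

We have proved the following result.

**Theorem 2.** *Let $M\ge N$ and $0<C\le N/M$.*

*(a) If $N\le2L$, then $R_1^*(C)=N-(2-L/N)\,C$.*

*(b) If $L\mid N$, or if $N\ge3L-1$ and $M\ge M_0$, then*

$$
R_1^*(C)=N-\frac{N+L}{2L}\,C .
$$

*(c) If $2L<N<3L-1$ and $M\ge M_0$, the rate in (b) is achievable, and $g(N)\le G^*<1.01\,g(N)$.*

*All these rates are achieved with uncoded prefetching.*

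For $L=2$ and $M\ge\max\{N,M_0\}$, parts (a) and (b) cover every $N$. In Example 1 with $M\ge10$, the optimal gain is exactly $35/4$, although the chain bound is $9$.

At $\alpha=1$ the gain of (1) is $2N-L$, and

$$
g(N)-(2N-L)=\frac{(N-L)(N-2L)}{2L}.
$$

So for $L\ge2$ and $M\ge N$, the rate (1) at $\alpha=1$ is optimal under uncoded prefetching if and only if $N\le2L$.

### D. Overlapping Versus Disjoint Requests

Let $L\mid N$, and use the prefetching (2) at $C=N/(M\alpha)$. Then $G_{\rm U}=\sum_{i=0}^{q-1}\big(c_0-\binom{iL}{\alpha}\big)$.

*1) Equal or disjoint requests.* We show that these demands can be served with gain $G_{\rm U}$. By (12), we may assume that the distinct request sets $Q_1,\dots,Q_q$ partition $\mathcal N$. Take $f=1$, and let all files in a part have the same subspace.

Give each part $c_0-c_1$ private vectors. When the part is requested, the packets that meet it carry these vectors.

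Let $k_j$ be the number of $\alpha$-sets that meet $j$ prescribed parts and no others. For each family $\mathcal B$ of $j+1\ge2$ parts, take $k_j$ independent copies of the space generated by $u_Q$, $Q\in\mathcal B$, with $\sum_Qu_Q=0$. The vector $u_Q$ belongs to the subspace of $Q$. For the request $Q\in\mathcal B$, each of the $k_j$ packets meeting exactly the parts in $\mathcal B\setminus\{Q\}$ carries one copy of $u_Q=\sum_{Q'\ne Q}u_{Q'}$. Thus (4) holds.

A basis of $U$ consists of the private vectors and, in every copy, all $u_Q$ except that of the last part of $\mathcal B$. Part $Q_{i+1}$ contributes $(c_0-c_1)+\big(c_1-\binom{iL}{\alpha}\big)$ basis vectors. Hence $\dim U=G_{\rm U}$.

*2) All $L$-sets requested.* Let $L\ge2$ and $2\le\alpha\le N-3L+1$. Suppose that a demand containing every $L$-set can be served with gains approaching $G_{\rm U}$. Define $H$ as in Section IV-B for this one demand, without relabeling, and include the fragments among its arguments. Then (9) holds and $H(W_{\mathcal N})\ge G_{\rm U}$.

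Apply (10) along any ordered partition of $\mathcal N$ into $L$-sets. It follows that (10) is an equality whenever $S\cap D=\emptyset$ and $L$ divides $|S|$. Taking $S=\emptyset$ shows that $P^D$ and $W_D$ determine each other, and that the packets of $P^D$ are independent with entropy one each.

Let $P^D_{[S]}$ denote the packets with $A\subseteq S$. Call $S\subseteq\mathcal N\setminus D$ *tight* if $H(P^D\mid W_S)=c_0-\binom{|S|}{\alpha}$. If $S$ and $S'$ are tight, then

$$
H(P^D\mid W_{S\cap S'})\ge H(P^D_{[S]}\mid W_{S'})+H(P^D\mid W_S)=c_0-\binom{|S\cap S'|}{\alpha},
$$

so $S\cap S'$ is tight. All sets of size $N-2L$ are tight, and hence so are all smaller sets. Therefore, for $S\cap D=\emptyset$ and $|S|\le N-2L$,

$$
I(W_D;W_S)=\binom{|S|}{\alpha},\qquad I(W_D;W_S\mid P^D_{[S]})=0. \tag{19}
$$

If moreover $n\notin D\cup S$ and $|S|<N-2L$, the chain rule gives

$$
I(W_n;W_{D\cup S})=I(W_n;W_S)+\binom{|S|}{\alpha-1}.
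$$

Since $\alpha\ge2$, induction shows that $W_n$ is independent of any $L+\alpha-2$ other files. As $L\ge2$, it is independent of any $\alpha$ other files. Consequently,

$$
I(W_n;W_B)=\alpha\qquad(n\notin B,\ |B|=L+\alpha). \tag{20}
$$

Fix such $n$ and $B$. Choose an $L$-set $D'\ni n$ disjoint from $B$, and put $Z=P^{D'}_{[B]}$. For an $\alpha$-set $A\subseteq B$, let $Z_{-A}$ be $Z$ with the packet $P_A^{D'}$ removed. Put $D=B\setminus A$. For $v\in A$, let $A_v=(A\setminus\{v\})\cup\{n\}$, and let $Y_v$ be the fragment of $W_n$ in $P^D_{A_v}$.

Together with $W_A$, the fragments $Y=(Y_v)_{v\in A}$ determine the $\alpha$ packets $P^D_{A_v}$. Since $A$ is tight for $D$, we get $H(Y)\ge\alpha$.

Each $Y_v$ is determined by $P^D_{A_v}$ and $W_{A\setminus\{v\}}$, and hence by $W_{B\setminus\{v\}}$. It is also determined by $W_{D'}$. Because $|B|-1\le N-2L$, the second identity in (19) shows that $P^{D'}_{[B\setminus\{v\}]}$ determines $Y_v$. None of these packets is $P_A^{D'}$, so $Z_{-A}$ determines $Y$. With (20), this gives

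$$
\alpha\le H(Y)\le I(W_n;Z_{-A})\le I(W_n;Z)\le I(W_n;W_B)=\alpha .
$$

Thus $H(P_A^{D'}\mid W_n,Z_{-A})=H(P_A^{D'}\mid Z_{-A})=1$ for every $\alpha$-set $A\subseteq B$. By the chain rule, $H(Z\mid W_n)\ge H(Z)$. This contradicts $I(W_n;Z)=\alpha$, and we have proved the following result.

**Theorem 3.** *Let $L\ge2$ divide $N$, let $2\le\alpha\le N-3L+1$, and let $M\ge\binom NL$. Use the prefetching (2) at $C=N/(M\alpha)$. Every demand whose request sets are pairwise equal or disjoint can be served at rate $N-pG_{\rm U}$. A demand in which every $L$-set occurs has a strictly larger optimal rate, even with nonlinear delivery.*

## V. Numerical Results

Table I evaluates the formulas for $N=10$, $L=3$ and $M\ge120$. At $C=N/(M\alpha)$, a gain $G$ corresponds to the rate $N-G/\big(M\binom{N-1}{\alpha-1}\big)$.

**Table I.** Worst-case gains for $N=10$ and $L=3$.

| $\alpha$ | Rate (1) of [13] | Baseline $G_{\rm V}$ | Proposed $G_{\rm A}$ | Upper bound on $G^*$ |
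|---|---|---|---|---|
| 1 | 17 | 18.33 | 21.67 | 21.67 |
| 2 | 94 | 110 | 120.83 | 123 |
| 3 | 267 | 330 | 358 | 361 |
| 4 | 455 | 616 | 661.82 | 664 |
| 5 | 497 | 770 | 819 | 819 |
| 8 | 52 | 146.67 | 150 | 150 |

The upper bound in the first row comes from Theorem 2; the chain bound gives $22$ there. The other rows come from Theorem 1 and need only $M\ge10$. In this example the proposed scheme is optimal for $\alpha=1$ and for every $\alpha\ge5$. For the remaining values it is within $2\%$ of the optimal gain.

## VI. Conclusions

For $M\ge N$ caches of size $C\le N/(M\alpha)$ with $L$ requests each, we determined the optimal worst-case gain of $\alpha$-sparse prefetching within a factor $1+L/(\alpha N)$. The value is exact for $\alpha>N-2L$. It is also exact for $\alpha=1$ when $L\mid N$, or when $N\ge3L-1$ and $M\ge M_0$.

The exact value remains open for $\alpha=1$ with $2L<N<3L-1$, where our bounds on the gain differ by less than $1\%$ once $M\ge M_0$. It also remains open for $L\ge2$ and $2\le\alpha\le N-2L$. Within the range of Theorem 3, an exact converse for the prefetching (2) must use overlapping requests. We do not know whether Theorem 2(b) holds with far fewer than $M_0$ caches when $L\nmid N$.
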